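\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\DeclareMathOperator*{\argmax}{argmax}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Var{\mathrm{Var}}
\def\eps{\epsilon}
\def\cY{\mathcal{Y}}
\def\cW{\mathcal{W}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\title{Mendelian Randomization when All Instruments May Be Invalid:\\ Exact Minimax Bias over Entropy Classes and\\ Nonparametric Empirical Bayes Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Mendelian randomization with invalid instruments usually assumes either that pleiotropic effects are independent of instrument strengths or that many of them are zero. We show that these assumptions correspond to the two factors of one formula. Suppose that the pairs of pleiotropic effect and strength are i.i.d.\ with finite fourth moments, and that the association estimates have independent Gaussian errors with known, bounded covariances. Let the mutual information within a pair be at most $I$. Let the entropic standard deviation (the square root of the entropy power) be at most $a$ for the pleiotropic effect and at least $\kappa>0$ for the strength. Then the minimax asymptotic bias for the causal effect is exactly $\psi(I)a/\kappa$, where $\psi(I)=\sqrt{1-e^{-2I}}$ for $I\le\frac12\log2$ and $\psi(I)=e^I/2$ otherwise. One estimator attains this value for all $(I,a,\kappa)$ at once. In this setting it is consistent under independence, under any positive fraction of valid instruments when $I<\infty$, and under a valid majority with arbitrary dependence. For a bounded causal effect and a common error covariance, we prove a finite-sample analogue, with a factor of two, for noise-adjusted marginal maximum likelihood under a possibly misspecified hierarchical prior. We also obtain rates for a nonparametric prior when the pleiotropic effects are bounded.
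\end{abstract}

\section{Introduction}

Mendelian randomization (MR) estimates the causal effect $\beta$ of an exposure on an outcome from the associations of genetic variants with both. Its main difficulty is pleiotropy. Besides its effect $\gamma_j$ on the exposure, variant $j$ may have an effect $\alpha_j$ on the outcome through other pathways. The variant is then an invalid instrument, and $\beta$ is not identified unless the $\alpha_j$ are restricted.

Two kinds of restriction dominate the literature. The first is the InSIDE assumption, under which $\alpha_j$ is unrelated to $\gamma_j$. Versions of it underlie Egger regression and related methods (Bowden et al., 2015; Koles\'ar et al., 2015; Zhao et al., 2020; Mo and Zhao, 2026). The second is that a majority or a plurality of the $\alpha_j$ vanish (Kang et al., 2016; Bowden et al., 2016; Hartwig et al., 2017; Guo et al., 2018; Burman et al., 2026). A method built for one kind can fail under the other, and in applications neither may hold exactly.

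Li (2017) proposed to avoid this choice by placing a hierarchical prior on the $\alpha_j$ and maximizing the marginal likelihood. The resulting estimator did well in simulations where both assumptions failed, and a nonparametric empirical Bayes version was left as an open direction. The error bound in that paper does not explain this behavior. In an orthogonal design, the first term in its Theorem 3.2 equals $\|\alpha-\mu_\alpha\|_2/\|\hat\gamma\|_2$, where $\mu_\alpha$ is the prior mean, and this does not shrink with the sample size. Other parametric mixture models have followed (Qi and Chatterjee, 2019; Morrison et al., 2020).

The closest theory is that of Xu and Li (2024). They give one procedure that is asymptotically normal in each of three settings: a valid plurality separated from the invalid instruments, mean-zero Gaussian pleiotropy, and Gaussian pleiotropy separated from a set of valid instruments. For regression with an exactly observed covariate and contaminated responses, Diakonikolas et al.\ (2026) obtain consistency without separation. Sensitivity analyses such as that of Conley et al.\ (2012) instead ask the user to specify the size of the violation.

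This paper asks what empirical Bayes can achieve when neither assumption is imposed, and whether any method can do better. The answer is the product
\begin{equation}\label{eq:product}
\psi\big(I(\alpha_1;\gamma_1)\big)\times\frac{s(\alpha_1)}{s(\gamma_1)},
\qquad
\psi(x)=\begin{cases}\sqrt{1-e^{-2x}},&0\le x\le\frac12\log 2,\\ e^{x}/2,&x>\frac12\log2.\end{cases}
\end{equation}
Here $I$ is mutual information and $s$ is the square root of the entropy power. The first factor vanishes under independence. The second vanishes as soon as a positive fraction of the instruments is valid. Our results are as follows.
\begin{itemize}
\item[(i)] Suppose that the effects are i.i.d.\ with finite fourth moments and $s(\gamma_1)>0$, and that the errors are Gaussian with known, bounded covariances. Then (\ref{eq:product}) is the exact minimax asymptotic bias over the classes defined by its three ingredients, and one estimator attains it in every class. That estimator is also consistent under a valid majority (Theorem \ref{thm:main}). No separation condition or parametric model is needed, and the standard errors need not tend to zero.
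\item[(ii)] For bounded $\beta$ and a common error covariance, noise-adjusted marginal maximum likelihood satisfies a finite-sample bound of the same form, with a factor of two and a complexity term (Theorem \ref{thm:finite}). The priors may be misspecified, and the effects may be dependent across variants.
\item[(iii)] Under the conditions of both (i) and (ii), with bounded pleiotropy and sufficiently many instruments, we obtain rates for the nonparametric prior under either kind of restriction (Theorem \ref{thm:np}).
\end{itemize}

Several ideas come from elsewhere. Minimax asymptotic bias is the criterion of Huber (1964). Minimizing the entropy of residuals is an established regression method (Wolsztynski et al., 2005; Fan et al., 2016). Our main analytic tool is the sharp Young inequality (Beckner, 1975; Brascamp and Lieb, 1976), whose entropic forms are well known (Lieb, 1978; Carlen and Cordero-Erausquin, 2009; Anantharam et al., 2019). The quantity $\sqrt{1-e^{-2I}}$ is the informational correlation of Linfoot (1957). It also appears in the entropy power inequality of Aras and Courtade (2022), which concerns the largest entropy of a sum over couplings. To our knowledge, the minimax formula, its simultaneous attainment and the finite-sample bound are new.

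Section 2 gives the notation and the model. Section 3 determines the minimax bias, and Section 4 treats hierarchical priors. Section 5 contains examples and Section 6 discusses limitations. The proofs are in the Appendix.

\section{Model set-up}

\subsection{Notation}
For a random vector $V$ with finite second moments, $h(V)$ is its differential entropy, with $h(V)=-\infty$ if $V$ has no density. Mutual information is written $I(V;V')$. For scalar $V$, the \emph{entropic standard deviation} is
\[
s(V)=e^{h(V)}/\sqrt{2\pi e}.
\]
It satisfies $s(V)\le\sqrt{\Var(V)}$, with equality for Gaussian $V$, and it is zero if $V$ has an atom. The letters $N,N'$ denote independent standard Gaussian variables or vectors, independent of the genetic effects. We write $\phi_\sigma$ for the density of $\sigma N$ and $\cW$ for the quadratic Wasserstein distance. Constants $C$ may change from line to line. All optimizers are taken to be measurable.

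\subsection{Model specification}
With $J$ variants $Z_i$, exposure $D_i$ and outcome $Y_i$, the model of Li (2017) is
\[
D_i=Z_i\gamma+v_i,\qquad Y_i=\beta D_i+Z_i\alpha+\eps_i,\qquad i=1,\dots,n.
\]
The association of variant $j$ with the outcome is $\Omega_j=\beta\gamma_j+\alpha_j$. We work with the usual summary-data form
\begin{equation}\label{eq:model}
(\hat\gamma_j,\hat\Omega_j)^T=(\gamma_j,\Omega_j)^T+e_j,\qquad e_j\sim N(0,\Sigma_j),\qquad j=1,\dots,J.
\end{equation}
The effects $(\alpha,\gamma)$ are random. The $e_j$ are independent of each other and of $(\alpha,\gamma)$. The $\Sigma_j$ are known and may depend on $J$. They need not be diagonal, so the two samples may overlap.

If the individual-level errors are Gaussian and $Z$ has full column rank, the least squares coefficients multiplied by $(Z^TZ/n)^{1/2}$ follow (\ref{eq:model}) with a common $\Sigma_j$ of order $1/n$. The vectors $\alpha$ and $\gamma$ are multiplied by the same matrix. Theorem \ref{thm:finite} allows dependence across $j$ and therefore covers correlated variants in this way.

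When the effects are i.i.d., we write $p_0=\P(\alpha_1\ne0)$ for the proportion of invalid instruments. By InSIDE we mean independence of $\alpha_1$ and $\gamma_1$.

\section{Handling nuisance parameters: the exact minimax bias}

\subsection{A triangle inequality for candidate effects}
Let $(X_1,X_2)$ have law $Q$, with finite second moments and finite joint entropy. Think of $Q$ as the law of $(\gamma_1,\Omega_1)$. Each candidate effect $b$ implies a pleiotropic effect $X_2-bX_1$, and hence a value of (\ref{eq:product}):
\[
r_Q(b)=\psi\big(I(X_2-bX_1;X_1)\big)\,\frac{s(X_2-bX_1)}{s(X_1)}.
\]

\begin{lemma}\label{lem:triangle}
For all $b,b'\in\R$, we have $|b-b'|\le r_Q(b)+r_Q(b')$.
\end{lemma}

The intervals $[b-r_Q(b),\,b+r_Q(b)]$ thus meet pairwise, so they have a common point. In particular,
\begin{equation}\label{eq:T}
T(Q)=\tfrac12\Big[\sup_b\{b-r_Q(b)\}+\inf_b\{b+r_Q(b)\}\Big]
\quad\text{satisfies}\quad |T(Q)-b|\le r_Q(b)\ \text{ for every }b.
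\end{equation}
This holds for the true effect, whichever candidate it is.

\subsection{The estimator}
We estimate the joint prior of $(\gamma_1,\Omega_1)$ nonparametrically, smooth it, and apply $T$. For $u\in\R^2$, put
\[
\hat\varphi(u)=\frac1J\sum_{j=1}^J\exp\big\{\mathrm{i}(u_1\hat\gamma_j+u_2\hat\Omega_j)+u^T\Sigma_ju/2\big\},
\qquad \ell=(\log J)^{1/3},\qquad t=\ell^{-1/3}.
\]
Among laws on $\R^2$ with $\E\|X\|_2^4\le\ell$, let $\hat Q$ minimize, to within $1/J$, the $L^2$ distance between its characteristic function and $\hat\varphi$ on the disc $\|u\|_2\le\ell$. Define
\[
\tilde\beta=T\big(\hat Q*N(0,t^2I_{2\times2})\big).
\]

\subsection{Theoretical guarantees}
\begin{assumption}\label{ass:iid}
The pairs $(\alpha_j,\gamma_j)$ are i.i.d.\ from a law $P$ with finite fourth moments and $s(\gamma_1)>0$. Neither $\beta$ nor $P$ depends on $J$. The matrices $\Sigma_j$ are bounded uniformly in $j$ and $J$.
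\end{assumption}

The asymptotic bias of a sequence of estimators $\check\beta$, possibly randomized, is
\[
\mathrm{bias}(\check\beta;\beta,P)=\inf\{x>0:\ \P(|\check\beta-\beta|>x)\to0\text{ as }J\to\infty\}.
\]
For $I_0,a\in[0,\infty)$ and $\kappa>0$, let $\mathcal C(I_0,a,\kappa)$ be the set of $(\beta,P)$ such that $\beta\in\R$, $P$ has finite fourth moments, and
\[
I(\alpha_1;\gamma_1)\le I_0,\qquad s(\alpha_1)\le a,\qquad s(\gamma_1)\ge\kappa .
\]

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{ass:iid} holds and $J\to\infty$.
\begin{itemize}
\item[(a)] If $I(\alpha_1;\gamma_1)<\infty$, then
\[
|\tilde\beta-\beta|\le\psi\big(I(\alpha_1;\gamma_1)\big)\frac{s(\alpha_1)}{s(\gamma_1)}+o_p(1).
\]
\item[(b)] If $p_0<1/2$, then $\tilde\beta\to\beta$ in probability, even if $I(\alpha_1;\gamma_1)=\infty$.
\item[(c)] For every $(I_0,a,\kappa)$,
\[
\inf_{\check\beta}\ \sup_{\mathcal C(I_0,a,\kappa)}\mathrm{bias}(\check\beta;\beta,P)
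=\sup_{\mathcal C(I_0,a,\kappa)}\mathrm{bias}(\tilde\beta;\beta,P)=\psi(I_0)\frac a\kappa ,
\]
where the infimum includes estimators that know $(I_0,a,\kappa)$.
\end{itemize}
\end{theorem}

Part (a) is a double robustness property. It gives consistency under InSIDE, even when all instruments are invalid and the pleiotropy is directional. It also gives consistency for every $p_0<1$ when the mutual information is finite. Some such condition is needed for $p_0\ge1/2$, because two lines through the origin that carry equal mass are interchangeable.

When both restrictions hold only approximately, the two errors multiply. For instance, suppose that $\alpha_1$ is a mixture of a spike with standard deviation $\nu$ and weight $1-p$ and a slab with standard deviation $\tau$. Then $s(\alpha_1)\le2\nu^{1-p}\tau^{p}$. For $I=I(\alpha_1;\gamma_1)\le\frac12\log2$, the bias is therefore at most $2\sqrt{2I}\,\nu^{1-p}\tau^p/s(\gamma_1)$.

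Part (c) shows that no estimator has a better guarantee in terms of these three quantities, and that not knowing them costs nothing. The least favorable laws in the proof are Gaussian for $I_0\le\frac12\log2$. For larger $I_0$ they are multimodal, which accounts for the second branch of $\psi$.

\section{Hierarchical models with summary data}

We now turn to marginal maximum likelihood. Since $I(X_2-bX_1;X_1)=h(X_2-bX_1)-h(X_2|X_1)$, both factors of $r_Q(b)$ increase with the entropy of the residual. A minimizer $b^*$ of that entropy therefore satisfies $|b^*-b|\le2r_Q(b)$ for every $b$, by Lemma \ref{lem:triangle}. The negative log marginal likelihood plays the role of an empirical entropy, and we show that it obeys a corresponding bound in finite samples.

\subsection{An arbitrary family of priors}
Throughout this section, $\Sigma_j=\Sigma$ and $|\beta|\le K$ for a known $K>0$. The error in $\hat\Omega_j-b\hat\gamma_j$ has variance $\sigma_b^2=(-b,1)\Sigma(-b,1)^T$. Its dependence on $b$ is a source of weak instrument bias. We remove it by adding noise, a device used in other forms by Cook and Stefanski (1994) and Ma et al.\ (2023). Choose $\sigma>0$ with
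\begin{equation}\label{eq:sigma}
\sigma^2\ge2\max_{|b|\le K}\sigma_b^2 .
\end{equation}
Draw one standard Gaussian vector $N^\circ\in\R^J$ independently of everything else, and set
\[
R_b=\hat\Omega-b\hat\gamma+\sqrt{\sigma^2-\sigma_b^2}\,N^\circ .
\]
Let $\mathcal P$ be a nonempty family of priors on $\R^J$. Define
\begin{equation}\label{eq:mml}
m(y)=\sup_{\Pi\in\mathcal P}\int\phi_\sigma(y-x)\,\Pi(dx),\qquad
\hat\beta\in\argmax_{|b|\le K}m(R_b),\qquad S=\int m(y)\,dy .
\end{equation}
The number $S\ge1$ measures the complexity of the family (Shtarkov, 1987), and we assume that it is finite. If all hyperparameters have proper hyperpriors, then $\mathcal P$ has one element and $S=1$. For the mixture prior of Li (2017), with the mixing weight and a slab location in $[-M_0,M_0]$ both maximized, $S\le(J+1)(1+M_0\sqrt J/\sigma)$. The first factor bounds the sum of the maximized Bernoulli likelihoods, and the second bounds the integral of a Gaussian density maximized along a segment.

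Suppose that $\gamma$ has a density $g$ on $\R^J$. The joint law of $(\alpha,\gamma)$ is otherwise arbitrary. Write $A=R_\beta=\alpha+\sigma N$, and let $f(\cdot|\gamma)$ be the conditional density of $A$ given $\gamma$. For constants $d\ge0$, $\lambda>0$, $\Lambda\ge1$ and $M>0$, let $\mathcal E$ be the event that
\begin{equation}\label{eq:event}
\frac{f(A|\gamma)}{m(A)}\le e^{Jd},\qquad
\frac{g(\gamma)}{m(A)}\le\lambda^J,\qquad
m(A)\ge\frac{e^{-J\Lambda^2/2}}{(2\pi\sigma^2)^{J/2}},\qquad
\|\gamma\|_2\le M\sqrt J .
\end{equation}
The estimator does not use these constants. For $\eta\in(0,1)$, put
\[
\Delta=\frac1{J(M/\sigma+1/K)},\qquad L=\log\frac{16K}{\eta\Delta},\qquad
\eps=\Lambda\sqrt{\frac LJ},\qquad d_S=d+\frac{2\log S}J .
\]

\begin{theorem}\label{thm:finite}
In this setting, suppose that $\eps\le1$. There is an absolute constant $C$ such that, outside an event of probability at most $\eta$, the event $\mathcal E$ implies
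\begin{equation}\label{eq:fs1}
|\hat\beta-\beta|\le2\lambda\,\psi(d_S+C\eps)+\Delta ,
\end{equation}
and, if $d_S\le1$, also
\begin{equation}\label{eq:fs2}
|\hat\beta-\beta|\le2\lambda\big\{\psi(d_S)+C(1+\lambda/K)\eps\big\}+\Delta .
\end{equation}
\end{theorem}

To interpret the constants, take i.i.d.\ effects and fixed $\sigma$. If $\mathcal P$ contains the true law of $\alpha$, the law of large numbers allows any $d>I(A_1;\gamma_1)$ and any $\lambda>s(A_1)/s(\gamma_1)$. Moreover, $I(A_1;\gamma_1)\le I(\alpha_1;\gamma_1)$. If $\mathcal P$ only contains an i.i.d.\ prior whose implied density for $A_1$ has Kullback--Leibler divergence $k$ from the truth, then it suffices to add $k$ to both $d$ and $\log\lambda$. A misspecified prior thus enters $d$ in the same way as a violation of InSIDE.

\subsection{A nonparametric prior}
Now let $\mathcal P$ consist of all i.i.d.\ priors supported on $[-M_0,M_0]$. Then $m(R_b)$ is the profile likelihood of Kiefer and Wolfowitz (1956). Computing it is a convex problem for each $b$.

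\begin{theorem}\label{thm:np}
Suppose that Assumption \ref{ass:iid} holds with $\Sigma_j=\Sigma$, $|\beta|\le K$ and $|\alpha_1|\le M_0$ almost surely. Let $\sigma=\sigma_J$ be bounded, satisfy (\ref{eq:sigma}), and satisfy $J\sigma/\log^2J\to\infty$. Then $\hat\beta$ has the following properties.
\begin{itemize}
\item[(a)] If $I(\alpha_1;\gamma_1)<\infty$, then $|\hat\beta-\beta|\le2\psi\big(I(\alpha_1;\gamma_1)\big)\,s(\alpha_1+\sigma N)/s(\gamma_1)+o_p(1)$.
\item[(b)] Under InSIDE, $\hat\beta-\beta=O_p\big(\log J/\sqrt{J\sigma}\big)$.
\item[(c)] If $p_0<1/2$, or if $p_0<1$ and $I(\alpha_1;\gamma_1)<\infty$, then $\hat\beta-\beta=O_p(\sigma)$.
\end{itemize}
\end{theorem}

With $\Sigma$ and $\sigma$ fixed, so that no instrument becomes individually strong, (b) is within a logarithm of the parametric rate. If $\Sigma=O(1/n)$ and $\sqrt n\log^2J=o(J)$, one may take $\sigma\asymp n^{-1/2}$, and (c) gives the rate $n^{-1/2}$.

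\section{Examples}

\subsection{The simulation design of Li (2017)}
In the design that violates InSIDE, $\gamma_1\sim\mathrm U[0.1,0.3]$ and $\alpha_1=\xi(0.2\gamma_1+u)$. Here $\xi\sim\mathrm{Ber}(p_0)$, $u$ is uniform on an interval of length $0.4$, and the three variables are independent. A sum of independent uniform variables with widths $w\le w'$ has entropy $\log w'+w/(2w')$. Hence $I(\alpha_1;\gamma_1)=0.05\,p_0$, and $\tilde\beta$ is consistent for every $p_0<1$.

At $p_0=1$, the same data satisfy InSIDE with causal effect $\beta+0.2$. Every estimator that is consistent under InSIDE, including $\tilde\beta$, then converges to $\beta+0.2$.

\subsection{No valid instruments and no InSIDE}
Let $\gamma_1$ be Gaussian and $\alpha_1=1+\mathbf 1\{\gamma_1>\E\gamma_1\}$. All instruments are invalid, and the pleiotropy is both directional and correlated with strength. Yet $I(\alpha_1;\gamma_1)=\log2$ and $s(\alpha_1)=0$, so $\tilde\beta$ is consistent.

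\subsection{Classical estimands}
Fix $a>0$. The class $\mathcal C(0,a,\kappa)$ is unchanged by adding a constant to $\alpha_1$. Taking $\gamma_1$ uniform on a positive interval and $\alpha_1$ bounded shows that the median and the mode of $\Omega_1/\gamma_1$ have unbounded bias over it.

The Egger estimand $\mathrm{Cov}(\Omega_1,\gamma_1)/\Var(\gamma_1)$ has unbounded bias over $\mathcal C(I_0,a,\kappa)$ for every $I_0>0$. Take $\gamma_1\sim N(0,\kappa^2)$ and $\alpha_1=x\,\xi\,\mathbf 1\{\gamma_1>0\}$, with $\xi$ an independent Bernoulli variable of sufficiently small mean. This law lies in the class for every $x$, and the bias grows linearly in $x$.

\section{Discussion}

For i.i.d.\ effects, independence and validity can be measured by a mutual information and an entropy. The minimax bias is an explicit product of the two measures, and one estimator attains it without knowing either. Marginal maximum likelihood satisfies a bound of the same form, which explains how a hierarchical model can succeed when InSIDE and the majority rule both fail.

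The results have limits. Theorem \ref{thm:main} concerns the limit at each fixed $P$ and is not a uniform risk bound. Its estimator relies on a logarithmically slow deconvolution, and the finite-sample results for $\hat\beta$ lose a factor of two. We do not claim that the rates in Theorem \ref{thm:np} are optimal, and we have not evaluated either estimator numerically. The condition $s(\gamma_1)>0$ excludes an atom of exactly null instruments. Our InSIDE is full independence, whereas Egger regression needs only zero covariance, and the plurality rule with infinite mutual information is not covered in general. Confidence intervals and binary outcomes remain open in this framework.

\appendix
\section*{Appendix}
\section{Proof of theorems and lemmas}

We use the following standard facts. Conditioning does not increase entropy, and adding an independent variable does not decrease it. The Gaussian law maximizes entropy for a given variance. For binary $\xi$, $h(V)\le h(V|\xi)+\log2$. Mutual information obeys the data processing inequality.

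\subsection{Two tools}
The sharp Young inequality (Beckner, 1975; Brascamp and Lieb, 1976) states the following. Let $f_1,f_2,f_3$ be nonnegative and integrable on $\R^k$, and let $c\in[0,1]^3$ satisfy $c_1+c_2+c_3=2$. With $0^0=1$,
\begin{equation}\label{eq:young}
\iint f_1(x)^{c_1}f_2(x+y)^{c_2}f_3(y)^{c_3}\,dx\,dy\le\cY(c)^k\prod_{i=1}^3\Big(\int f_i\Big)^{c_i},
\qquad \cY(c)^2=\prod_{i=1}^3\frac{(1-c_i)^{1-c_i}}{c_i^{c_i}} .
\end{equation}
We need two choices of $c$. The first is $(1,1,0)$, for which $\cY=1$. For the second, let $x_1,x_2>0$ with $x_1x_2<1$, put $s_i=\sqrt{1+x_i^2}$, and take
\begin{equation}\label{eq:c}
c=\Big(\frac{x_2s_1^2}{x_1+x_2},\ \frac{x_1s_2^2}{x_1+x_2},\ 1-x_1x_2\Big).
\end{equation}
Then $1-c_i=x_ic_3/(x_1+x_2)$ for $i=1,2$, so $c$ is admissible. On substituting into $2\log\cY(c)$, the coefficients of $\log x_1$, $\log x_2$ and $\log c_3$ each equal $2-\sum c_i=0$. What remains is
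\begin{equation}\label{eq:identity}
\cY(c)\,s_1^{c_1}s_2^{c_2}=(x_1+x_2)^{x_1x_2}.
\end{equation}

The next lemma records two known properties of Gaussian smoothing; see Polyanskiy and Wu (2016) for results like (i) and Jiang and Zhang (2009) for (ii).

\begin{lemma}\label{lem:smooth}
Let $V,V'$ be random vectors in $\R^k$ independent of $N$, and let $p$ be the density of $V+tN$, where $t>0$.
\begin{itemize}
\item[(i)] If $V,V'$ have finite second moments and $w=\cW(V,V')$, then
\[
|h(V+tN)-h(V'+tN)|\le\sqrt k\,w/t+w^2/(2t^2).
\]
\item[(ii)] The function $F_p(y)=\big[-2\log\{(2\pi t^2)^{k/2}p(y)\}\big]^{1/2}$ is $(1/t)$-Lipschitz.
\end{itemize}
\end{lemma}
\begin{proof}
We have $\nabla\log p(y)=-\E[N|V+tN=y]/t$. Also $\log p(y)+\|y\|_2^2/(2t^2)$ is convex, so
\[
\log p(y')\ge\log p(y)+\nabla\log p(y)^T(y'-y)-\|y'-y\|_2^2/(2t^2).
\]
Couple $V$ and $V'$ optimally and put $y=V+tN$, $y'=V'+tN$. Since $h(V'+tN)\le-\E\log p(V'+tN)$, the Cauchy--Schwarz inequality gives one half of (i). The other half follows by symmetry.

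For (ii), fix $y$ and let $G=\exp\{-\|y-V\|_2^2/(2t^2)\}$, so that $\E G=e^{-F_p(y)^2/2}$. By Jensen's inequality, used twice,
\[
t^2\|\nabla\log p(y)\|_2^2\le\E[-2G\log G]/\E G\le-2\log\E G=F_p(y)^2 .
\]
As $\nabla F_p^2=-2\nabla\log p$, the function $(F_p^2+x)^{1/2}$ is $(1/t)$-Lipschitz for each $x>0$. Let $x\downarrow0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:triangle}}
\begin{proof}
Let $b\ne b'$. Put $U=X_2-bX_1$ and $V=(b-b')X_1$, so that $U+V=X_2-b'X_1$. All entropies below are finite, since the joint entropy and the second moments are finite. Multiplying $(X_1,X_2)$ by a constant does not change $r_Q$, so we may assume $h(X_2|X_1)=\log\sqrt{2\pi e}$.

Let $s_1=s(U)$, $s_2=s(U+V)$ and $s_3=s(V)$. Then $I(U;X_1)=\log s_1$ and $I(U+V;X_1)=\log s_2$, so $s_1,s_2\ge1$. With $x_i=\sqrt{s_i^2-1}$, the claim becomes
\begin{equation}\label{eq:claim}
s_3\le\varrho(x_1)+\varrho(x_2),\qquad
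\varrho(x)=\begin{cases}x,&x\le1,\\(1+x^2)/2,&x>1.\end{cases}
\end{equation}
Note that $\varrho(x)\ge x$.

Let $f_1,f_2,f_3$ be the densities of $U$, $U+V$, $V$, and let $f$ be that of $(U,V)$. Apply Jensen's inequality and (\ref{eq:young}) to $\E\log\{f_1(U)^{c_1}f_2(U+V)^{c_2}f_3(V)^{c_3}/f(U,V)\}$. This gives
\[
h(U,V)\le c_1h(U)+c_2h(U+V)+c_3h(V)+\log\cY(c).
\]
Since $h(U,V)=h(V)+h(X_2|X_1)$, we obtain, for every admissible $c$,
\begin{equation}\label{eq:ent}
s_3^{1-c_3}\le\cY(c)s_1^{c_1}s_2^{c_2}.
\end{equation}
These inequalities persist when $s_1,s_2$ are increased, and $\varrho$ is continuous. It is therefore enough to deduce (\ref{eq:claim}) from (\ref{eq:ent}) when $0<x_1\le x_2$.

If $x_1x_2<1$, then (\ref{eq:c}) and (\ref{eq:identity}) give $s_3\le x_1+x_2$, which suffices.

If $x_1x_2\ge1$, the choice $c=(1,1,0)$ gives $s_3\le s_1s_2$. When $x_1\ge1$, this is at most $(s_1^2+s_2^2)/2$, as required. When $x_1<1$, we need $s_1s_2\le x_1+s_2^2/2$. The function $s_2^2/2-s_1s_2$ increases for $s_2\ge s_1$, so it is enough to check the smallest value $x_2=1/x_1$. There $s_1s_2=x_1+x_2\le x_1+s_2^2/2$.
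\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Let $Q$ be the law of $(\gamma_1,\Omega_1)$.

\emph{Step 1: deconvolution.} We show that $\cW(\hat Q,Q)=O_p(\ell^{-1/2})$. The argument is standard; compare Dedecker and Michel (2013).

On the disc $\|u\|_2\le\ell$, $\hat\varphi(u)$ is unbiased for the characteristic function of $Q$, with variance at most $e^{C\ell^2}/J$. For large $J$, the law $Q$ satisfies the moment constraint. Hence the characteristic functions of $\hat Q$ and $Q$ are within $O_p(J^{-1/3})$ in $L^2$ of the disc.

Let $\hat q$ and $q$ be the densities of $\hat Q$ and $Q$ convolved with $N(0,\ell^{-1}I_{2\times2})$. By Plancherel's identity,
\[
\int(\hat q-q)^2\le O_p(J^{-2/3})+C\int_{\|u\|_2>\ell}e^{-\|u\|_2^2/\ell}\,du=O_p(\ell e^{-\ell}).
\]
Both densities have fourth moments $O(\ell)$. Use a maximal coupling, and split the integral at $\|x\|_2=\ell$:
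\[
\cW(\hat q,q)^2\le2\int\|x\|_2^2\,|\hat q-q|\le C\ell^3\Big\{\int(\hat q-q)^2\Big\}^{1/2}+\frac{C\ell}{\ell^2}=O_p(\ell^{-1}).
\]
Each convolution moves a law by at most $\sqrt{2/\ell}$ in $\cW$, and the claim follows.

\emph{Step 2: parts (a) and (b).} Write $\hat Q_t$ for the smoothed estimate. By (\ref{eq:T}),
\[
|\tilde\beta-\beta|\le r_{\hat Q_t}(\beta).
\]
Let $(\gamma^t,\Omega^t)=(\gamma_1,\Omega_1)+tN$ and $\alpha^t=\Omega^t-\beta\gamma^t$. The right side above is a function of $h(X_1)$, $h(X_2-\beta X_1)$ and $h(X_1,X_2)$ under $\hat Q_t$. Since $\cW(\hat Q,Q)=o_p(t)$, Lemma \ref{lem:smooth}(i) shows that these differ by $o_p(1)$ from $h(\gamma^t)$, $h(\alpha^t)$ and $h(\gamma^t,\Omega^t)$.

For any scalar $V$ with finite variance, $h(V+tN)\to h(V)$ as $t\downarrow0$, including when $h(V)=-\infty$. Indeed, $h(V+tN)\ge h(V)$. The reverse bound in the limit follows from $h(V)=\frac12\log2\pi+\frac12\E V^2-\mathrm{KL}(V\|N)$ and the weak lower semicontinuity of the Kullback--Leibler divergence. Thus $s(\gamma^t)\to s(\gamma_1)$ and $s(\alpha^t)\to s(\alpha_1)$. If $I(\alpha_1;\gamma_1)<\infty$, then
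\[
I(\alpha^t;\gamma^t)\le I(\alpha_1,N;\gamma^t)=h(\gamma^t)-h(\gamma_1|\alpha_1)=I(\alpha_1;\gamma_1)+o(1).
\]
As $\psi$ is continuous and increasing, (a) follows.

For (b), note that $\psi(x)\le e^x/2$ for all $x\ge0$. Hence
\[
r_{\hat Q_t}(\beta)\le\tfrac12\exp\{2h(\alpha^t)-h(\gamma^t,\Omega^t)+o_p(1)\}.
\]
Conditioning on whether $\alpha_1=0$ gives $h(\alpha^t)\le(1-p_0)\log t+C$. Also
\[
h(\gamma^t,\Omega^t)=h(\gamma^t)+h(\Omega^t|\gamma^t)\ge h(\gamma_1)+\log t .
\]
So $|\tilde\beta-\beta|=O_p(t^{1-2p_0})=o_p(1)$.

\emph{Step 3: part (c).} The upper bound is (a). For the lower bound, put $\beta_0=\psi(I_0)a/\kappa$, which we may assume positive. We construct one law of $(\gamma_1,\Omega_1)$ for which both choices $\beta=\pm\beta_0$, with $\alpha_1=\Omega_1-\beta\gamma_1$, belong to the class. The data have the same law under both choices. The events $|\check\beta-\beta_0|<\beta_0$ and $|\check\beta+\beta_0|<\beta_0$ are disjoint, so the bias is at least $\beta_0$ under one of them.

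If $I_0\le\frac12\log2$, let $\rho=\psi(I_0)$ and take independent $\gamma_1\sim N(0,\kappa^2)$ and $\Omega_1\sim N(0,a^2(1-\rho^2))$. Then $\Omega_1\mp\beta_0\gamma_1$ has variance $a^2$ and correlation $\mp\rho$ with $\gamma_1$. The mutual information is $-\frac12\log(1-\rho^2)=I_0$.

If $I_0>\frac12\log2$, let $V=N+xB$, with $B$ uniform on $\{2,4,\dots,2^k\}$ and independent of $N$. Let $V'=N'+xB'$ be an independent copy. By Lemma \ref{lem:smooth}(i), $h(V-V')-h(V)$ is continuous in $x$, and it equals $\frac12\log2$ at $x=0$. As $x\to\infty$, $B$ and $B-B'$ can be recovered from $V$ and $V-V'$ with vanishing error probability. Write $H$ for discrete entropy. By Fano's inequality,
\[
h(V-V')-h(V)\to\tfrac12\log2+H(B-B')-H(B)=\tfrac12\log2+(1-1/k)\log k,
\]
because the nonzero differences of powers of two are distinct. So we can choose $k$ and $x$ with $h(V-V')-h(V)=I_0$. Rescale $V$ and $V'$ so that $s(V)=a$, and set
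\[
\gamma_1=\frac{V'-V}{2\beta_0},\qquad\Omega_1=\frac{V+V'}2 .
\]
The two pleiotropic effects are $V$ and $V'$. Each has mutual information $h(V-V')-h(V)=I_0$ with $\gamma_1$. Finally, $s(\gamma_1)=ae^{I_0}/(2\beta_0)=\kappa$, and all moments are finite.
\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}
\begin{proof}
Let $\chi=\psi^{-1}$, so that $\chi(u)=-\frac12\log(1-u^2)$ for $u<1/\sqrt2$ and $\chi(u)=\log(2u)$ otherwise. For each $u>0$ there is $c=c(u)\in(1/2,1]$ with
\begin{equation}\label{eq:iso}
\cY(c,c,2-2c)\,(2u)^{-(2c-1)}=e^{-\chi(u)}.
\end{equation}
For $u\ge1/\sqrt2$, take $c=1$. Otherwise use (\ref{eq:c}) and (\ref{eq:identity}) with $x_1=x_2=u/\sqrt{1-u^2}$, for which $2c-1=x_1^2$.

\emph{Step 1: the noise.} Write $\delta=\beta-b$. Then
\[
R_b=A_b+\delta\gamma,\qquad A_b=\alpha+\sigma\Xi w(b),\qquad
w(b)=\frac1\sigma\begin{pmatrix}\Sigma^{1/2}(-b,1)^T\\ \sqrt{\sigma^2-\sigma_b^2}\end{pmatrix},
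\]
where $\Xi$ is a $J\times3$ standard Gaussian matrix independent of $(\alpha,\gamma)$. The vector $w(b)$ has unit length. So $A_\beta=A$, and $(A_b,\gamma)$ has density $f(y|x)g(x)$ for every $b$.

By the Cauchy--Schwarz inequality, $|\frac12\frac{d}{db}\sigma_b^2|\le\sigma_b\sqrt{\Sigma_{11}}$. By (\ref{eq:sigma}), $\sigma^2\ge\sigma_K^2+\sigma_{-K}^2\ge2K^2\Sigma_{11}$. Therefore
\begin{equation}\label{eq:speed}
\|w'(b)\|_2^2\le\frac{\Sigma_{11}}{\sigma^2}\Big(1+\frac{\sigma_b^2}{\sigma^2-\sigma_b^2}\Big)\le\frac1{K^2}.
\end{equation}
The angle $\vartheta$ between $w(b)$ and $w(\beta)$ is thus at most $|\delta|/K$.

We use the rotation argument of Maurey and Pisier (Pisier, 1986). Let $G$ be smooth and $1$-Lipschitz, and put $N_\theta=N\cos\theta+N'\sin\theta$. Then $G(\Xi w(b))-G(\Xi w(\beta))$ is distributed as $\int_0^\vartheta\nabla G(N_\theta)^T\dot N_\theta\,d\theta$. Here $\dot N_\theta$ is standard Gaussian and independent of $N_\theta$. By Jensen's inequality, the moment generating function of the integral at $x$ is at most $e^{x^2\vartheta^2/2}$. By approximation, for every $1$-Lipschitz $G$,
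\begin{equation}\label{eq:mp}
\P\big\{G(\Xi w(b))-G(\Xi w(\beta))>\zeta_b\big\}\le e^{-L},\qquad\zeta_b=\sqrt{2L}\,|\delta|/K .
\end{equation}

\emph{Step 2: a good event.} Define $F$ and $F_\gamma$ from $m$ and $f(\cdot|\gamma)$ by the formula in Lemma \ref{lem:smooth}(ii), with $t=\sigma$ and $k=J$. Both are $(1/\sigma)$-Lipschitz, the first being an infimum of such functions. Let $\mathcal B=(\beta+\Delta\mathbb Z)\cap[-K,K]$, which has at most $3K/\Delta$ points.

For $b\in\mathcal B\setminus\{\beta\}$, put $u=|\delta|/(2\lambda)$, $c=c(u)$ and
\[
U_b=\frac{m(A_b)^c\,m(A_b+\delta\gamma)^c\,g(\gamma)^{2-2c}}{f(A_b|\gamma)\,g(\gamma)}.
\]
Apply (\ref{eq:young}) with $f_1=f_2=m$ and with $f_3$ the density of $\delta\gamma$. Together with (\ref{eq:iso}), this gives
\[
\E U_b\le S^{2c}\,\cY(c,c,2-2c)^J\,|\delta|^{-J(2c-1)}\le S^2\lambda^{-J(2c-1)}e^{-J\chi(u)}.
\]
Now use Markov's inequality, (\ref{eq:mp}) conditionally on $(\alpha,\gamma)$, and Gaussian concentration of the Frobenius norm $\|\Xi\|_F$. Outside an event of probability at most $(4|\mathcal B|+1)e^{-L}\le\eta$, all $b\in\mathcal B\setminus\{\beta\}$ satisfy
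\begin{align}
&U_b\le e^LS^2\lambda^{-J(2c-1)}e^{-J\chi(u)},\label{eq:G1}\\
&|F(A_b)-F(A)|\le\zeta_b,\qquad F_\gamma(A_b)\ge F_\gamma(A)-\zeta_b,\label{eq:G2}
\end{align}
and $\|\Xi\|_F\le\sqrt{3J}+\sqrt{2L}\le4\sqrt J$. The last step uses $L\le J$, which follows from $\eps\le1$.

\emph{Step 3: comparison of likelihoods.} Suppose that this good event and $\mathcal E$ both hold. Choose $b\in\mathcal B$ within $\Delta$ of $\hat\beta$. By (\ref{eq:speed}), $\|R_b-R_{\hat\beta}\|_2/\sigma\le\Delta\sqrt J(M/\sigma+4/K)\le4/\sqrt J$. Since $m(R_{\hat\beta})\ge m(A)$,
\begin{equation}\label{eq:near}
F(R_b)\le F(A)+4/\sqrt J .
\end{equation}
If $b=\beta$, both conclusions hold. Otherwise put $\zeta=\zeta_b+4/\sqrt J$ and $v=\Lambda\sqrt J\zeta+\zeta^2/2$. The third condition in (\ref{eq:event}) says that $F(A)\le\Lambda\sqrt J$. So (\ref{eq:G2}) and (\ref{eq:near}) give
\[
m(A_b)\ge e^{-v}m(A),\qquad m(R_b)\ge e^{-v}m(A).
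\]
Let $x=\min\{F_\gamma(A),F(A)\}$. The first condition in (\ref{eq:event}) gives $x^2\ge F(A)^2-2Jd$. Hence
\[
F_\gamma(A_b)^2\ge(x-\zeta)_+^2\ge x^2-2x\zeta\ge F(A)^2-2Jd-2v,
\]
that is, $f(A_b|\gamma)\le e^{Jd+v}m(A)$. With the second condition in (\ref{eq:event}), these bounds yield
\[
U_b\ge e^{-Jd-3v}\{m(A)/g(\gamma)\}^{2c-1}\ge e^{-Jd-3v}\lambda^{-J(2c-1)}.
\]
Comparison with (\ref{eq:G1}) gives $\chi(u)\le d_S+(3v+L)/J$. Since $|\delta|\le2K$, we have $v\le\Lambda\sqrt{2JL}\,|\delta|/K+4\Lambda+8L+16$. As $\Lambda,L\ge1$, it follows that
\begin{equation}\label{eq:final}
\chi(u)\le d_S+C\eps|\delta|/K+C\eps^2 .
\end{equation}
The right side is at most $d_S+3C\eps$, and $|\hat\beta-\beta|\le2\lambda u+\Delta$. This proves (\ref{eq:fs1}).

If $d_S\le1$, the right side of (\ref{eq:final}) is bounded by an absolute constant. Since $\psi^2$ is Lipschitz on bounded intervals and $|\delta|=2\lambda u$, we get $u^2\le\psi(d_S)^2+C\eps\lambda u/K+C\eps^2$. Solving this quadratic inequality gives (\ref{eq:fs2}).
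\end{proof}

\subsection{Proof of Theorem \ref{thm:np}}
\begin{proof}
Constants may now depend on $P$, $K$, $M_0$ and the upper bound on $\sigma$. For large $J$ we have $\sigma\ge1/J$.

\emph{Step 1: complexity.} Unit-variance Gaussian location mixtures with mixing law on $[0,1]$ can be covered by $\exp\{C\log^2(1/x)\}$ brackets of $L^1$ size $x<1/2$ (Ghosal and van der Vaart, 2001, Theorem 3.1). Cover $[-M_0,M_0]$ by $k\le C/\sigma$ intervals of length $\sigma$, and write each prior as a mixture of $k$ laws supported on these intervals. Replace each component density by the top of a bracket of size $1/J$, and round each weight up to a multiple of $1/(kJ)$.

There are at most $\binom{kJ+2k}{k}\le\{e(J+2)\}^k$ rounded weight vectors. So every mixture density is bounded by one of $e^{Ck\log^2J}$ functions, each with integral at most $(1+1/J)^2$. Summing the integrals of their $J$-fold products gives
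\[
\log S\le C\sigma^{-1}\log^2J=o(J).
\]

\emph{Step 2: moments of log densities.} Let $p$ be the density of a scalar $V=V_0+\sigma N$, with $V_0$ independent of $N$, and let $q$ be the standard Cauchy density. Then $p\le J$ and $\P\{p(V)\le e^{-x}q(V)\}\le e^{-x}$ for $x\ge0$. Hence
\begin{equation}\label{eq:logmom}
\log p(V)\le\log J,\qquad\E\log^2p(V)\le C(\log^2J+\E V^2).
\end{equation}
The coordinates of $R_b$ are i.i.d.\ and distributed as $A_1+\delta\gamma_1$; call their density $p_b$. Bound (\ref{eq:logmom}) applies to each $p_b$, and also to the conditional density of $A_1$ given $\gamma_1$. Since $m(A)\ge\prod_jp_\beta(A_j)$, Chebyshev's inequality gives
\begin{equation}\label{eq:lln}
J^{-1}\log m(A)\ge-h(A_1)-o_p(1),\qquad J^{-1}\log f(A|\gamma)=-h(A_1|\gamma_1)+o_p(1).
\end{equation}
By the law of large numbers, $J^{-1}\log g(\gamma)\to-h(\gamma_1)$.

\emph{Step 3: parts (a) and (b).} Fix $x>0$. Take $\eta=1/J$, $M^2=\E\gamma_1^2+1$, $\Lambda^2=C\log J$ and $\lambda=e^xs(A_1)/s(\gamma_1)$. The last three conditions in (\ref{eq:event}) then hold with probability tending to one. Moreover $\lambda=O(1)$, $L=O(\log J)$, $\eps=O(\log J/\sqrt J)$ and $\Delta\le\sigma/J$.

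For (a), the first condition holds with probability tending to one for $d=I(\alpha_1;\gamma_1)+x$, by (\ref{eq:lln}) and data processing. Apply (\ref{eq:fs1}) and let $x\downarrow0$. For (b), independence gives $f(A|\gamma)=\prod_jp_\beta(A_j)\le m(A)$, so we may take $d=0$. Apply (\ref{eq:fs2}), using $\psi(d_S)\le\sqrt{2d_S}$ for small $d_S$.

\emph{Step 4: part (c).} The grid $\mathcal B$ in the preceding proof has $O(J^2)$ points. By Markov's inequality, with probability at least $1-1/J$,
\[
m(R_b)\le Se^L\prod_jp_b(R_{b,j})\quad\text{for all }b\in\mathcal B .
\]
By (\ref{eq:logmom}) and Bernstein's inequality for variables bounded above,
\[
\P\Big\{J^{-1}\sum_j\log p_b(R_{b,j})>-h(A_1+\delta\gamma_1)+1\Big\}\le e^{-J/(C\log^2J)}.
\]
Let $b\in\mathcal B$ be within $\Delta$ of $\hat\beta$. Inequality (\ref{eq:near}) needs only the bounds on $\|\gamma\|_2$ and $\|\Xi\|_F$. Together with $F(A)\le\Lambda\sqrt J$, it gives $\log m(R_b)\ge\log m(A)-o(J)$. Combining these facts with (\ref{eq:lln}) and a union bound, we find that, with probability tending to one, $\beta-b$ belongs to the set
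\begin{equation}\label{eq:level}
\{\delta:\ h(A_1+\delta\gamma_1)-h(A_1)\le2\}.
\end{equation}
It remains to show that this set lies in $[-C\sigma,C\sigma]$.

Fix $\delta$ with $|\delta|\ge\sigma$. Write $R=A_1+\delta\gamma_1$ and $\xi=\mathbf 1\{\alpha_1\ne0\}$, and let $h_i$ denote entropy given $\xi=i$. Then
\begin{equation}\label{eq:split}
h(R)-h(A_1)\ge(1-p_0)\{h_0(R)-h_0(A_1)\}+p_0\{h_1(R)-h_1(A_1)\}-\log2 ,
\end{equation}
where the second term is absent if $p_0=0$. The entropy $h_0(\gamma_1)$ is finite, because $h(\gamma_1|\xi)\ge h(\gamma_1)-\log2$ and the conditional variances are finite. Thus
\[
h_0(R)-h_0(A_1)\ge h_0(\delta\gamma_1)-h(\sigma N)\ge\log(|\delta|/\sigma)-C .
\]

Suppose first that $I(\alpha_1;\gamma_1)<\infty$. Since $h_1(R)\ge h_1(A_1|\gamma_1)$, the second term in (\ref{eq:split}) is at least $-I(\alpha_1;\gamma_1|\xi)$. This is at least $-I(\alpha_1;\gamma_1)$, because $\xi$ is a function of $\alpha_1$. So the right side of (\ref{eq:split}) is at least $(1-p_0)\log(|\delta|/\sigma)-C$.

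For arbitrary dependence, put $B=\delta\gamma_1+\sigma N'$, so that $R-B=\alpha_1+\sigma(N-N')$. Then
\begin{align*}
h_1(R)+h_1(B)&\ge h_1(R,B)=h_1(R-B)+h_1(B|R-B)\\
&\ge h_1(A_1)+h_1(B|\alpha_1,\gamma_1,N-N')=h_1(A_1)+\log(\sigma\sqrt{\pi e}).
\end{align*}
The variance bound gives $h_1(B)\le\log|\delta|+C$. Hence $h_1(R)-h_1(A_1)\ge-\log(|\delta|/\sigma)-C$, and the right side of (\ref{eq:split}) is at least $(1-2p_0)\log(|\delta|/\sigma)-C$.

Under either hypothesis of (c), every $\delta$ in (\ref{eq:level}) therefore satisfies $|\delta|\le C\sigma$. Since $\Delta\le\sigma$, the proof is complete.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{-1.5em}
\setlength{\leftskip}{1.5em}
\setlength{\parskip}{2pt}

\noindent\hspace*{-1.5em}Anantharam, V., Jog, V. and Nair, C. (2019). Unifying the Brascamp--Lieb inequality and the entropy power inequality. arXiv:1901.06619.

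Aras, E. and Courtade, T. A. (2022). Entropy inequalities and Gaussian comparisons. arXiv:2206.14182.

Beckner, W. (1975). Inequalities in Fourier analysis. \emph{Ann. Math.} 102, 159--182.

Bowden, J., Davey Smith, G. and Burgess, S. (2015). Mendelian randomization with invalid instruments: effect estimation and bias detection through Egger regression. \emph{Int. J. Epidemiol.} 44, 512--525.

Bowden, J., Davey Smith, G., Haycock, P. C. and Burgess, S. (2016). Consistent estimation in Mendelian randomization with some invalid instruments using a weighted median estimator. \emph{Genet. Epidemiol.} 40, 304--314.

Brascamp, H. J. and Lieb, E. H. (1976). Best constants in Young's inequality, its converse, and its generalization to more than three functions. \emph{Adv. Math.} 20, 151--173.

Burman, A., Datta, A. and Ogburn, E. L. (2026). Selection-free inference for mode-based estimators under the plurality rule. arXiv:2612.04838.

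Carlen, E. A. and Cordero-Erausquin, D. (2009). Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geom. Funct. Anal.} 19, 373--405.

Conley, T. G., Hansen, C. B. and Rossi, P. E. (2012). Plausibly exogenous. \emph{Rev. Econ. Stat.} 94, 260--272.

Cook, J. R. and Stefanski, L. A. (1994). Simulation-extrapolation estimation in parametric measurement error models. \emph{J. Amer. Statist. Assoc.} 89, 1314--1328.

Dedecker, J. and Michel, B. (2013). Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. \emph{J. Multivariate Anal.} 122, 278--291.

Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

Fan, J., Hu, T., Wu, Q. and Zhou, D.-X. (2016). Consistency analysis of an empirical minimum error entropy algorithm. \emph{Appl. Comput. Harmon. Anal.} 41, 164--189.

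Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. \emph{Ann. Statist.} 29, 1233--1263.

Guo, Z., Kang, H., Cai, T. T. and Small, D. S. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. \emph{J. R. Stat. Soc. B} 80, 793--815.

Hartwig, F. P., Davey Smith, G. and Bowden, J. (2017). Robust inference in summary data Mendelian randomization via the zero modal pleiotropy assumption. \emph{Int. J. Epidemiol.} 46, 1985--1998.

Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 73--101.

Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. \emph{Ann. Statist.} 37, 1647--1684.

Kang, H., Zhang, A., Cai, T. T. and Small, D. S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. \emph{J. Amer. Statist. Assoc.} 111, 132--144.

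Kiefer, J. and Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. \emph{Ann. Math. Statist.} 27, 887--906.

Koles\'ar, M., Chetty, R., Friedman, J., Glaeser, E. and Imbens, G. W. (2015). Identification and inference with many invalid instruments. \emph{J. Bus. Econom. Statist.} 33, 474--484.

Li, S. (2017). Mendelian randomization when many instruments are invalid: hierarchical empirical Bayes estimation. arXiv:1706.01389.

Lieb, E. H. (1978). Proof of an entropy conjecture of Wehrl. \emph{Comm. Math. Phys.} 62, 35--41.

Linfoot, E. H. (1957). An informational measure of correlation. \emph{Information and Control} 1, 85--89.

Ma, X., Wang, J. and Wu, C. (2023). Breaking the winner's curse in Mendelian randomization: rerandomized inverse variance weighted estimator. arXiv:2302.10470.

Mo, L. and Zhao, Q. (2026). Identification and inference of bi-directional causal effects in Mendelian randomization without instrument selection. arXiv:2611.18291.

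Morrison, J., Knoblauch, N., Marcus, J. H., Stephens, M. and He, X. (2020). Mendelian randomization accounting for correlated and uncorrelated pleiotropic effects using genome-wide summary statistics. \emph{Nat. Genet.} 52, 740--747.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Math. 1206, 167--241. Springer.

Polyanskiy, Y. and Wu, Y. (2016). Wasserstein continuity of entropy and outer bounds for interference channels. \emph{IEEE Trans. Inform. Theory} 62, 3992--4002.

Qi, G. and Chatterjee, N. (2019). Mendelian randomization analysis using mixture models for robust and efficient estimation of causal effects. \emph{Nat. Commun.} 10, 1941.

Shtarkov, Y. M. (1987). Universal sequential coding of single messages. \emph{Probl. Inf. Transm.} 23, 175--186.

Wolsztynski, E., Thierry, E. and Pronzato, L. (2005). Minimum-entropy estimation in semi-parametric models. \emph{Signal Processing} 85, 937--949.

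Xu, Z. and Li, S. (2024). Leveraging local distributions in Mendelian randomization: uncertain opinions are invalid. arXiv:2402.02329.

Zhao, Q., Wang, J., Hemani, G., Bowden, J. and Small, D. S. (2020). Statistical inference in two-sample summary-data Mendelian randomization using robust adjusted profile score. \emph{Ann. Statist.} 48, 1742--1769.

\endgroup
\end{document}
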